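# Lower Bounds for Exact Paired Permutation Tests of NLP Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact paired permutation tests tabulate the null distribution of the counts behind a metric. For $F_1$, macro-$F_1$ and BLEU this table has several dimensions, and one might hope to obtain a single $p$-value, or just the verdict, much more cheaply. We prove two worst-case lower bounds for test sets with $N$ entries of at most $L$ tokens. Under the randomized Strong Exponential Time Hypothesis, no algorithm decides whether $p<0.05$ in time $L^{d-\varepsilon}N^{O(1)}$. Here $d=2$ for $F_1$, $d=2C-1$ for macro-$F_1$ with a fixed number $C\ge3$ of classes, and $d=5$ for BLEU. Dynamic programming attains each exponent, counting a score comparison as one step. Under the randomized Exponential Time Hypothesis, with $C$ part of the input, the exact macro-$F_1$ $p$-value cannot be computed in time $2^{o(C^2)}N^{o(C)}$, even when $L=1$. The upper bound in that case is $N^{O(C)}$.

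## 1 Introduction

Comparisons between NLP systems are routinely supported by a paired permutation test (Yeh, 2000; Dror et al., 2018). Anonymous (n.d.) showed how to run this test without sampling. Their dynamic program (DP) takes $O(LN^2)$ steps for accuracy and $O(L^4N^5)$ steps for $F_1$. Zmigrod et al. (2022) used the fast Fourier transform (FFT) to reach $\tilde O((LN)^m)$ operations for any statistic of $m$ additive counts. For accuracy, this is nearly linear in $LN$. For other metrics, both methods build a much larger table in order to report one number.

We ask how much of this work can be avoided. Assuming the Strong Exponential Time Hypothesis, we determine the optimal exponent of $L$ for $F_1$, macro-$F_1$ and BLEU (§3). The bound holds even if the algorithm only reports whether the test rejects at a fixed level such as $0.05$. We then consider ordinary multiclass classification, where $L=1$. Assuming the Exponential Time Hypothesis, an exact macro-$F_1$ algorithm that handles every $C$ needs time $N^{\Omega(C)}$ (§4).

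The closest lower bound we know is that of Abraham (2026), who shows under the $k$-SUM hypothesis that meet in the middle is optimal for multinomial tests with an even number of categories and general separable statistics. That reduction designs the statistic. Here the metric is fixed, and a reduction controls only the labels and predictions. Like Abraham, we subtract $p$-values at consecutive thresholds. Weng et al. (2026) prove hardness for a different macro-$F_1$ problem, certifying a winner from incomplete labels. We know of no earlier lower bounds for the tests studied here.

## 2 Paired Permutation Test

An instance has $N$ entries. Each entry contains a gold annotation and the outputs of systems A and B, all of length at most $L$. Let $\mathbf a,\mathbf b$ be the two lists of outputs and $f$ a corpus-level metric.

**Definition 1.** *Obtain $\mathbf a',\mathbf b'$ by swapping the two outputs of each entry independently with probability $1/2$. The **effect** is $|f(\mathbf a')-f(\mathbf b')|$, and*
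$$p=\mathbb P\big[\,|f(\mathbf a')-f(\mathbf b')|\ge|f(\mathbf a)-f(\mathbf b)|\,\big].$$

This is the usual upper tail, as in Zmigrod et al. (2022). The inequality is printed reversed in Anonymous (n.d.).

For a class $c$, let $t_c$ be the number of true positives and $s_c$ the gold count plus the predicted count. The $F_1$ score of $c$ is $2t_c/s_c$, with $0/0=0$. Macro-$F_1$ is the mean of this score over the $C$ classes. BLEU (Papineni et al., 2002) uses one reference and $n$-grams up to length four.

**Upper bounds.** A swap preserves the sum of the two systems' counts, so it suffices to track system A. For $F_1$ this leaves two counts. For macro-$F_1$ it leaves $2C-1$, because $\sum_c s_c$ is fixed. BLEU needs four match counts, the total length, and the numbers of outputs of length at least 1, 2 and 3. The last three are at most $N$. The known algorithms therefore give Tab. 1. For $L=1$ and arbitrary $C$, the DP takes time $N^{O(C)}$.

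| Metric | $d$ | Upper bound |
|---|---|---|
| $F_1$ | $2$ | $\tilde O(L^2N^2)$ |
| Macro-$F_1$, fixed $C\ge3$ | $2C-1$ | $\tilde O((LN)^{2C-1})$ |
| BLEU | $5$ | $L^5N^{O(1)}$ |

*Table 1: Arithmetic operations and comparisons of effects that suffice for the exact test.*

**Hardness assumptions.** We allow bounded-error randomized algorithms throughout, including in the hypotheses. The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$ algorithm. Its strong form (SETH) says that for each $\delta<1$, some $k$-SAT has no such algorithm. We use two known consequences.

**Fact 1** (Abboud et al., 2022). *Under SETH, Subset Sum with $n$ positive integers and target $T$ has no $T^{1-\varepsilon}2^{o(n)}$ algorithm for any $\varepsilon>0$.*

**Fact 2.** *Under ETH, for some $\delta>0$, no $O(2^{\delta M})$ algorithm decides the satisfiability of 3-CNF formulas that have $M$ variables and clauses in total and at most one satisfying assignment.*

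Calabro et al. (2008) prove Fact 2 with the number of variables in place of $M$. The sparsification lemma (Impagliazzo et al., 2001) gives the stated form, since each sparse formula it produces retains a subset of the solutions.

## 3 Lower Bound in the Entry Length

We first look for counts whose effect is tied by no nearby counts. Write $\Omega_H=\{-H,\dots,H\}^d$, let $\|\cdot\|$ be the maximum norm, and let $e_1$ be the first unit vector. The $\xi_i$ are independent uniform bits.

**Definition 2.** *A metric is **$d$-isolating** if there is a constant $\kappa\ge1$ such that, for all large $H$ and all $r\le H$, one can specify in time $H^{1+o(1)}$ a function $g:\Omega_H\to\mathbb R$ with these properties.*

1. *Given $u,v_1,\dots,v_r\in\mathbb Z^d$ with $\|u\|+\sum_i\|v_i\|\le H$, one can build in time $H^{1+o(1)}$ an instance with $r+1$ entries, $O(H)$ tokens, and $p$-value*
$$P(u;v_1,\dots,v_r):=\mathbb P\Big[g\Big(u+\sum_i\xi_iv_i\Big)\ge g(u)\Big].$$
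2. *Within $\Omega_H$, we have $|g(u)-g(u')|\le\kappa\|u-u'\|/H$ and $g(u+e_1)-g(u)\ge1/(\kappa H)$. Two values of $g$ can be compared in time $(\log H)^{O(1)}$.*
3. *If $u\ne0$, then $g(u)\ne g(0)$.*

Lists of fewer than $r$ vectors are padded with zeros.

**Proposition 1.** *Each metric in Tab. 1 is $d$-isolating for its listed $d$.*

Although a $p$-value sums over a large curved region, three of them determine the probability of a single point.

**Proposition 2.** *Let $\mathbf v$ be a list of fewer than $r$ vectors with $\sum_i\|v_i\|\le V$, where $1\le V\le H/3$ is an integer. Let $u^*$ minimize $g$ over $\{u\in\Omega_V:g(u)>g(0)\}$. Then $u^*$ can be found in time $V^{d-1}(\log H)^{O(1)}$, and*
$$\mathbb P\Big[\sum_i\xi_iv_i=0\Big]=P(0;\mathbf v)+P(u^*;\mathbf v)-2P(u^*;\mathbf v,-u^*).$$

It remains to recover $p$-values from verdicts at one fixed level. A **dial** is a list of integers $c_1,\dots,c_k$. Its size is $k+\sum_i|c_i|$, and its transfer function is
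$$\phi(x)=\mathbb P[Z>0]+x\,\mathbb P[Z=0],\qquad Z=\sum_i\xi_ic_i.$$
Adding a dial to an instance will change its $p$-value from $x$ to $\phi(x)$. We need exponential precision from dials of polynomial size, since exponential weights would inflate $L$.

**Proposition 3.** *Fix $\alpha\in(0,1/2)$ with a finite decimal expansion. Given integers $n\ge1$ and $0\le j<2^n$, one can construct in time $n^{O(1)}$ a dial of size $n^{O(1)}$ such that $\phi(x)<\alpha$ for $0\le x\le j/2^n$ and $\phi(x)>\alpha$ for $(j+1)/2^n\le x\le1$.*

**Theorem 1.** *Assume SETH. Fix a metric and its $d$ from Tab. 1, a level $\alpha\in(0,1/2)$ with a finite decimal expansion, and $\varepsilon>0$. No algorithm decides whether $p<\alpha$ in time $L^{d-\varepsilon}N^{O(1)}$. No algorithm computes $p$ in time $L^{d-\varepsilon}2^{o(N)}$.*

The proofs are in App. A. Under SETH, the factor $L^4$ in the original $F_1$ algorithm can thus be lowered to $L^2$ and no further. The FFT bounds in Tab. 1 cannot be improved to $(LN)^{d-\varepsilon}$.

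## 4 Lower Bound in the Number of Classes

When $L=1$, a swap changes each count by at most one, so an entry cannot encode a large number. We use two other features of the test.

The first is parity. A group of $2^k$ items of the same kind splits between the systems according to binomial coefficients, and only the two extreme coefficients are odd. Modulo 2, the group acts as a single long entry.

The second is that each class can enforce a linear equation. Let $\tau_c$ and $\sigma_c$ be the sums of $t_c$ and $s_c$ over the two systems. These are unchanged by swaps. Let $x_c$ and $y_c$ be the corresponding differences, A minus B. The difference in the $F_1$ score of class $c$ is
$$\frac{2(\tau_c+x_c)}{\sigma_c+y_c}-\frac{2(\tau_c-x_c)}{\sigma_c-y_c}=4T_c,\qquad T_c:=\frac{\sigma_cx_c-\tau_cy_c}{\sigma_c^2-y_c^2}.\tag{1}$$
Choosing the class sizes at random prevents these terms from cancelling one another.

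**Proposition 4.** *Let $w$ be a large integer, $B=16^{10w}$ and $H=B^{96}$. For each of $19w$ indices $c$, fix an integer $16\le\rho_c<B$. Draw the $\tau_c$ independently and uniformly from the even integers in $(H,2H]$, and set $\sigma_c=(\rho_c+1)\tau_c$. With probability at least $1-1/(B-1)$, the following holds for all integers $|x_c|,|y_c|\le B$:*
$$\sum_cT_c=0\iff \ell_c:=(\rho_c+1)x_c-y_c=0\ \text{ for every }c.$$

Each equation has $\Theta(\log N)$ digits, and each digit can hold a Boolean constraint. This allows us to encode a formula of size $\Theta(C\log N)$.

**Theorem 2.** *Assume ETH. There is a $\gamma>0$ such that no algorithm computes the exact macro-$F_1$ $p$-value for $L=1$, with $C$ part of the input, in time $2^{\gamma C^2}N^{\gamma C+O(1)}$.*

The proofs are in App. B.

### 4.1 Practical Scope

Both theorems are worst-case statements, and neither limits Monte Carlo estimation to modest additive precision. Theorem 1 concerns long entries, such as documents swapped as units. It does not determine the best exponent of $N$ when $L$ is bounded. Theorem 2 uses instances with $C=\Theta(\log N)$ and needs the exact rational $p$-value. It gives no bound for any single fixed $C$.

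## 5 Conclusion

Under SETH, the verdict of an exact test for $F_1$, macro-$F_1$ or BLEU requires the same power of the entry length as the entire null distribution. Under ETH, the $N^{O(C)}$ cost of exact macro-$F_1$ testing on single-token entries is optimal up to the constant in the exponent. Determining that constant remains open.

## References

A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. 2022. SETH-based lower bounds for Subset Sum and bicriteria path. *ACM Transactions on Algorithms*, 18(1).

L. Abraham. 2026. Fast exact p-values for tests on counts. arXiv:2612.32871.

Anonymous. n.d. Exact paired permutation testing algorithms for NLP systems. ACL submission.

A. S. Besicovitch. 1940. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society*, 15.

C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. 2008. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74(3).

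R. Dror, G. Baumer, S. Shlomov, and R. Reichart. 2018. The hitchhiker's guide to testing statistical significance in natural language processing. In *ACL*.

R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

K. Jansen and L. Rohwedder. 2019. On integer programming and convolution. In *ITCS*.

K. Papineni, S. Roukos, T. Ward, and W.-J. Zhu. 2002. BLEU: A method for automatic evaluation of machine translation. In *ACL*.

L. G. Valiant and G. J. Brebner. 1981. Universal schemes for parallel communication. In *STOC*.

H. Weng et al. 2026. How many rounds does a macro-F1 comparison need? arXiv:2612.24360.

A. Yeh. 2000. More accurate tests for the statistical significance of result differences. In *COLING*.

R. Zmigrod, T. Vieira, and R. Cotterell. 2022. Exact paired-permutation testing for structured test statistics. In *NAACL*.

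## A Proofs for §3

### Proof of Proposition 1

**Common construction.** For each metric we give $d$ count coordinates and a finite set of *moves*. A move is a fragment of an entry. Swapping it adds a vector to A's counts and subtracts that vector from B's. Our moves generate $\mathbb Z^d$ and can be reversed. Hence every $v\in\mathbb Z^d$ has an entry $E(v)$, with $O(\|v\|+1)$ tokens, whose swap adds $v$ to A's counts.

We also give target counts of order $KH$, where $K$ is a sufficiently large constant. Take $E(u),E(v_1),\dots,E(v_r)$, and add a filler entry that brings both systems to their targets. Then swap $E(u)$ and concatenate it with the filler to form entry 0.

Let $g(u)$ be A's score minus B's score when A's target is shifted by $u$ and B's by $-u$. In each construction, $g(0)$ exceeds a positive constant independent of $K$, and $g$ varies by $O(1/K)$ on $\Omega_H$. Thus $g>0$. Swapping all entries preserves the effect, so we may condition on entry 0 being unswapped. This proves property 1.

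The inequalities in property 2 follow by differentiating the formulas for $g$ below, in which every numerator and denominator is of order $KH$. A nonzero difference of two values of $g$ is algebraic of bounded degree and height $H^{O(1)}$. Its magnitude is therefore at least $H^{-O(1)}$, and $O(\log H)$ bits of precision decide a comparison. The primes used below exist by the prime number theorem and can be found with a sieve.

It remains to give the moves and targets and to prove property 3.

**$F_1$ and macro-$F_1$.** In this proof, $x_c$ and $y_c$ denote the changes in A's $t_c$ and $s_c$.

For $F_1$, take $C=2$, score only class 1, and put $u=(x_1,y_1)$. A token on which only B predicts class 1 gives the move $(1,1)$ or $(0,1)$, depending on its gold label.

For macro-$F_1$, put $u=(x_1,\dots,x_C,y_1,\dots,y_{C-1})$, with $y_C=-\sum_{c<C}y_c$. If A predicts $C$, B predicts $c<C$, and the gold label is a third class, the move is the unit vector for $y_c$. This uses $C\ge3$. If the gold label is $c$ and only B predicts it, the move increases $x_c$ by one and changes no other $x$-coordinate. These moves generate $\mathbb Z^d$.

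Choose primes $\pi_1,\dots,\pi_C\in[KH,1.1KH]$ that are more than $CH$ apart, and set $\mu=\lfloor KH/(4C)\rfloor$. A's target confusion matrix has every off-diagonal entry equal to $\mu$, and B's has $2\mu$. Their diagonals are
$$t_c=\pi_c-(C-1)\mu,\qquad t'_c=\pi_c-2(C-1)\mu.$$
Both matrices have row and column sums $\pi_c$. For large $K$, subtracting the contributions of the entries $E(\cdot)$ leaves nonnegative matrices with equal row sums, so the filler exists. Up to a positive constant factor,
$$g(u)=\sum_{c\text{ scored}}\left(\frac{t_c+x_c}{2\pi_c+y_c}-\frac{t'_c-x_c}{2\pi_c-y_c}\right).$$

At $u=0$ this sum is $\sum_c(C-1)\mu/(2\pi_c)$. Its reduced denominator is divisible by every scored $\pi_c$. At any $u\in\Omega_H$, each denominator $2\pi_{c'}\pm y_{c'}$ lies strictly between $\pi_c$ and $3\pi_c$. It equals $2\pi_c$ only when $c'=c$ and $y_c=0$. Hence $g(u)=g(0)$ forces every $y_c=0$. It then gives $\sum_cx_c/\pi_c=0$, so $\pi_c\mid x_c$ and $x_c=0$.

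**BLEU.** The coordinates are the four match counts and the total output length. References consist of four-word blocks, with no word repeated. An output renders a block in *state* $k\in\{0,\dots,4\}$ by writing its first $k$ words followed by $5-k$ copies of a junk word. Further junk may follow any block. Every entry contains at least one block.

The brevity penalty is then 1. A block in state $k$ contributes $\max(k-j+1,0)$ matching $j$-grams. Changes from state 0 to state $k$, together with the addition of one junk word, generate $\mathbb Z^5$.

Put $W=KH$. Choose primes $\pi_1,\dots,\pi_4$ within $W/1000$ of $53W,31W,17W,7W$, respectively. A's target is $(\pi_1,\dots,\pi_4,120W)$. B's target is $(b_1,b_2,b_3,b_4,120)W$, where $b=(10,6,3,1)$.

Both targets are realized with $23W$ blocks and $5W$ extra junk words. For A, the numbers of blocks in states $0,\dots,4$ are within $W/100$ of $(1,8,4,3,7)W$. For B they are $(19,1,1,1,1)W$. All are at least $0.9W$, so the filler exists for large $K$. We have $g(u)=A(u)^{1/4}-B(u)^{1/4}$, where
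$$A(u)=\prod_{j=1}^4\frac{\pi_j+u_j}{120W+u_5-(j-1)(r+1)},\qquad
B(u)=\prod_{j=1}^4\frac{b_jW-u_j}{120W-u_5-(j-1)(r+1)}.$$

Each of these sixteen integers is within $W/500$ of its nominal multiple of $W$. None of $53,31,17,7$ divides another member of $\{53,31,17,7,10,6,3,1,120\}$, and any quotient by $\pi_j$ would be at most 18. Therefore $\pi_j$ divides one of the sixteen integers only if that integer is $\pi_j+u_j$ and $u_j=0$.

By Besicovitch (1940), the products of primes with exponents in $\{0,\frac14,\frac12,\frac34\}$ are linearly independent over $\mathbb Q$. Each of our fourth roots is a positive rational multiple of one such product. The product for $A(0)^{1/4}$ involves $\pi_1$, while those for $B(0)^{1/4}$ and $B(u)^{1/4}$ do not. Thus $g(u)=g(0)$ implies $A(u)=A(0)$. Divisibility by $\pi_j$ now gives $u_j=0$ for $j\le4$. Strict monotonicity in $u_5$ gives $u_5=0$. ∎

### Proof of Proposition 2

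The set defining $u^*$ contains $e_1$. Since $g$ increases in direction $e_1$, binary search on each of the $(2V+1)^{d-1}$ lines in that direction finds $u^*$.

Let $Y=\sum_i\xi_iv_i\in\Omega_V$. Conditioning on the bit attached to $-u^*$ gives
$$2P(u^*;\mathbf v,-u^*)-P(u^*;\mathbf v)=\mathbb P[g(Y)\ge g(u^*)]=\mathbb P[g(Y)>g(0)].$$
Subtracting this from $P(0;\mathbf v)$ leaves $\mathbb P[g(Y)=g(0)]$, which equals $\mathbb P[Y=0]$ by property 3. ∎

### Proof of Proposition 3

We begin with two observations.

First, let $S=\sum_i\xi_ic_i$ with $c_i\ge0$, and suppose that $y$ is a subset sum of the $c_i$. Find a witnessing subset by DP and negate the weights outside it. The resulting dial has $Z$ distributed as $y-S$, so its transfer function is $\mathbb P[S<y]+x\,\mathbb P[S=y]$.

Second, dials compose. Multiply the weights of an outer dial by one plus the total absolute weight of an inner dial, and concatenate the lists. The transfer function is $\phi_{\rm out}\circ\phi_{\rm in}$.

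**Inner dial.** This dial moves the required threshold to $1/4$. Put
$$h=n+2,\qquad q=\binom{2h}{h+1}\ge2^{n+1},\qquad A_i=\sum_{k\le i}\binom{2h}{k}.$$
Choose an integer $E$ with
$$2qj/2^n+1\le E\le2q(j+1)/2^n-1.$$
We have $A_0=1$, $A_{2h}=4^h$ and $A_{i+1}\le(2h+1)A_i$. The greedy algorithm therefore writes $\binom{2h}{h}+E\le3\cdot4^h$ as a sum of $O(h^2)$ terms $A_i$ with $0\le i\le2h$.

Form a multiset with $2h$ items of weight 1, one item of weight $10h$, and one item of weight $4h+1-i$ for each term $A_i$. Let it have $m=O(h^2)$ items and total weight $\Sigma$. It has $A_h$ subsets of weight at most $h$, and $q$ subsets of weight $h+1$. A subset of weight at most $4h+1$ contains at most one non-unit item, so there are exactly
$$4^h+\binom{2h}{h}+E=2A_h+E$$
such subsets.

Double all the weights and add two items of the odd weight $G=2\Sigma-10h-5$. Set $y=G+2h+2$, which is attainable. Since $\Sigma\ge12h$, we have $2G>y$. There are three cases.

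- If neither new item is chosen, then $S\ne y$ by parity. Moreover, $S<y$ exactly when the unchosen original items had total weight above $4h+1$.
- If one is chosen, comparing $S$ with $y$ amounts to comparing the chosen original weight with $h+1$.
- If both are chosen, then $S>y$.

Consequently,
$$\phi_{\rm in}(x)=\frac14\Big(1-\frac{2A_h+E}{2^m}\Big)+\frac12\cdot\frac{A_h+qx}{2^m}=\frac14+\frac{2qx-E}{2^{m+2}}.$$
This is at most $\frac14-2^{-m-2}$ for $x\le j/2^n$, and at least $\frac14+2^{-m-2}$ for $x\ge(j+1)/2^n$.

**Outer dial.** This dial moves $1/4$ to $\alpha$, with exponentially small error. Fix a power of ten $D\ge10$ with $\alpha D\in\mathbb Z$. Let $R$ be a large even integer, $J$ the least power of two with $J\ge R^2$, and $U=DJ$. Let $z$ be the largest integer for which
$$\Delta:=8\alpha U^2-4z^2+2z-R+\tfrac23(D^2-1)\ge0.$$
Then $z=(\sqrt{2\alpha}+o(1))U$, and $\Delta$ is an even integer of size $O(U)$. By Lagrange's four-square theorem and exhaustive search, write $\Delta=c_1^2+\dots+c_4^2$ with $c_i\ge0$.

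Use $R$ unit weights, the weights $c_1,\dots,c_4$, and two copies of each of $D,2D,4D,\dots,JD/2$. The probability generating function of $S$ is
$$\left(\frac{1-X^U}{J(1-X^D)}\right)^2Q(X),\qquad Q(X)=\Big(\frac{1+X}2\Big)^R\prod_{i=1}^4\frac{1+X^{c_i}}2.$$
The degree of $Q$ is even and is $O(\sqrt U)$. Set $y=z+\frac12\deg Q-D$. Since $0<\alpha<1/2$, we have $\deg Q<y<U$ for large $R$. Hence, for $\beta\in[0,1]$,
$$\phi_{\rm out}(\beta):=\mathbb P[S<y]+\beta\,\mathbb P[S=y]=[X^y]F(X),\qquad
F(X)=\Big(\beta+\frac X{1-X}\Big)\frac{Q(X)}{J^2(1-X^D)^2}.$$

Because $y>\deg Q$, this coefficient is minus the sum of the residues of $F(X)X^{-y-1}$ at the $D$th roots of unity. At a root $\zeta\ne1$, the pole has order at most two, and $|(1+\zeta)/2|\le\theta:=\cos(\pi/D)<1$. These roots contribute $O(U\theta^R)$ in total.

At the root 1, substitute $X=e^{-s}$. The contribution is the residue at $s=0$ of
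$$F(e^{-s})e^{ys}=\frac{e^{zs}}{U^2s^3}\Big(1+(\beta-\tfrac12)s+\frac{s^2}{12}\Big)\Big(1+\frac{(R+\Delta)s^2}8\Big)\Big(1-\frac{D^2s^2}{12}\Big)\big(1+O(s^3)\big).$$
This residue equals
$$\frac1{U^2}\Big(\frac{z^2}2+(\beta-\tfrac12)z+\frac{R+\Delta}8-\frac{D^2-1}{12}\Big).$$
By the definition of $\Delta$,
$$\phi_{\rm out}(\beta)=\alpha+(\beta-\tfrac14)\frac z{U^2}+O(U\theta^R).$$

Take $R$ to be a sufficiently large even constant multiple of $m$. The error is then less than $2^{-m-2}z/U^2$ in absolute value. In particular, $\mathbb P[S=y]=\phi_{\rm out}(1)-\phi_{\rm out}(0)>0$, so $y$ is attainable. The composition $\phi_{\rm out}\circ\phi_{\rm in}$ has the required properties. ∎

### Proof of Theorem 1

We may assume $\varepsilon<1$. Take a Subset Sum instance with $n$ numbers in $[1,T]$ and target $T$. We split the numbers into digits, a standard step used, for example, by Jansen and Rohwedder (2019). Let $b=\lfloor T^{1/d}\rfloor+1$, and let $v_i\in\mathbb Z^d$ be the base-$b$ digit vector of the $i$th number.

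A subset is a solution exactly when its vector sum is some $t\in\{0,\dots,nb-1\}^d$ with $\sum_jt_jb^{j-1}=T$. There are at most $n^{d-1}$ such targets, and they are easy to list. Indeed, $t_1,\dots,t_{d-1}$ are successively determined modulo $b$, and they determine $t_d$. The $v_i$ are nonnegative and nonzero, so
$$\mathbb P\Big[\sum_i\xi_iv_i-\xi_0t=0\Big]=2^{-n-1}\big(1+\#\{\text{subsets with vector sum }t\}\big).$$

Apply Proposition 2 with $V=2nb$. For each $t$, it suffices to find three values $P(u;\mathbf v')$. Each involves at most $n+2$ vectors and satisfies $\|u\|+\sum_i\|v'_i\|\le3V$.

**Computing $p$.** Take $r=n+2$ and $H=O(V)$. By Proposition 1, each required value is the $p$-value of an instance with $N=n+3$ and $L=O(nT^{1/d})$. An $L^{d-\varepsilon}2^{o(N)}$ algorithm would solve Subset Sum in time $T^{1-\varepsilon/d}2^{o(n)}$. This includes finding $u^*$ and writing the instances, because $d\ge2$ and $\varepsilon<1$. It contradicts Fact 1.

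**Deciding $p<\alpha$.** Let $\lambda=\lfloor3\kappa^2V\rfloor+1$. Given a dial, append the vectors $\lambda c_ie_1$ to $\mathbf v'$. Write $Y=\sum_i\xi_iv'_i$. Adding $Y$ changes $g$ by at most $3\kappa V/H$. If $Z\ne0$, adding $\lambda Ze_1$ changes $g$ by at least $\lambda/(\kappa H)>3\kappa V/H$, in the direction given by the sign of $Z$. The new $p$-value is therefore
$$\mathbb P[Z>0]+\mathbb P[Z=0]\,P(u;\mathbf v')=\phi\big(P(u;\mathbf v')\big).$$

The value $P(u;\mathbf v')$ is a multiple of $2^{-n-2}$. Proposition 3, with $n+2$ in place of $n$, lets us find it by binary search using $O(n)$ verdicts.

Fix $r=n^{O(1)}$ and $H=Vn^{O(1)}$ in advance, large enough for all these dials, so that every query uses the same $g$. Each query has $N=n^{O(1)}$ and $L=T^{1/d}n^{O(1)}$. An $L^{d-\varepsilon}N^{O(1)}$ algorithm would thus solve Subset Sum in time $T^{1-\varepsilon/d}n^{O(1)}$, again contradicting Fact 1.

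In both parts, repeating each query $O(\log n)$ times controls the error probability. ∎

## B Proofs for §4

### Proof of Proposition 4

Since $T_c=\tau_c\ell_c/(\sigma_c^2-y_c^2)$, only the forward implication needs proof. Fix a set $\mathcal K$ of $k\ge1$ indices, and values $(x_c,y_c)$ with $\ell_c\ne0$ for $c\in\mathcal K$. We bound the probability that $\sum_{c\in\mathcal K}T_c=0$.

Put $n_c=\sigma_c+y_c\in[H,3BH]$. Let $\Pi_0$ be the set of primes dividing some $\ell_c$ or some nonzero $y_c$, with $c\in\mathcal K$. For $J\subseteq\mathcal K$, let $\Pi_J$ consist of $\Pi_0$ and the prime factors of $\sigma_j^2-y_j^2$ for $j\in J$. Then $|\Pi_J|=O(w^2)$. Write $[n]_\Pi$ for the largest divisor of $n$ whose prime factors all lie in $\Pi$.

Every prime $\pi\notin\Pi_0$ dividing $n_c$ also divides the reduced denominator of $T_c$. For $y_c\ne0$, this holds because $\pi\mid\tau_c$ would imply $\pi\mid y_c$. For $y_c=0$, it follows from $T_c=\ell_c/((\rho_c+1)n_c)$. If the sum vanishes, $\pi$ must therefore divide $\sigma_j^2-y_j^2$ for some other $j\in\mathcal K$.

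Suppose the sum vanishes, and split $\mathcal K$ uniformly at random into $I$ and $J$. For each $c$ and each prime $\pi\mid n_c$, the event that $c\in I$ and $\pi\in\Pi_J$ has probability at least $1/4$. Taking expected logarithms, we find that some split satisfies
$$\prod_{c\in I}[n_c]_{\Pi_J}\ge H^{k/4}.\tag{2}$$

Now fix a split and condition on $\tau_j$ for $j\in J$. This fixes $\Pi_J$. The $n_c$ with $c\in I$ remain independent, and each is uniform on $H/2$ integers in $[1,3BH]$. Hence $\mathbb P[q\mid n_c]\le6B/q$ for every $q\ge1$. As in Rankin's trick, sum over all $q$ whose prime factors lie in $\Pi_J$:
$$\mathbb E\big[[n_c]_{\Pi_J}^{1/4}\big]\le6B\prod_{\pi\in\Pi_J}(1-\pi^{-3/4})^{-1}\le6B\exp\big(O(|\Pi_J|^{1/4})\big)\le B^2.$$
By Markov's inequality, (2) has probability at most $B^{2k}H^{-k/16}=B^{-4k}$.

There are at most $(38w(2B+1)^2)^k\le B^{3k}$ choices of $\mathcal K$, values and split. The total failure probability is at most $\sum_{k\ge1}B^{-k}=1/(B-1)$. ∎

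### Proof of Theorem 2

Take a formula as in Fact 2, of size $M$ and with $S\in\{0,1\}$ satisfying assignments. We recover $S$ from one $p$-value.

**Step 1: Balanced orientations.** Write the formula using $O(M)$ AND gates and negations. Let $R$ assert that exactly one of three literals is true. Replace each gate $c=a\wedge b$ by
$$R(c,s,\neg a),\qquad R(c,s',\neg b),\qquad R(s,s',s''),$$
with fresh variables $s,s',s''$. For each value of $(a,b)$ these constraints have exactly one solution, and it has $c=a\wedge b$.

Add a variable $z$ and the constraint $R(o,\neg z,\neg z)$, where $o$ is the output literal. Then replace every $R(l_1,l_2,l_3)$ by the requirement that exactly two of $l_1,l_2,l_3,z$ be true. There are $S$ solutions with $z$ true. Complementing all variables shows that there are $2S$ in total.

We turn this system into a weighted multigraph, allowing *dangling* edges with only one endpoint. An orientation is *balanced* if the incoming and outgoing weights agree at every node.

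A copy node has four unit edges and one dangling edge of weight 4. It is balanced exactly when its unit edges all point in or all point out, with the heavy edge opposing them. Represent a variable with $k$ occurrences by a path of $2k+2$ copy nodes. The path has two balanced states. Call the variable true when the unit edges point out of its odd nodes.

Represent each constraint by a node with four unit edges. Attach these to odd nodes for positive literals and to even nodes for negative literals. Leave the unused edges of copy nodes dangling. An edge points into a constraint node exactly when its literal is true. The graph thus has $O(M)$ nodes and exactly $2S$ balanced orientations.

**Step 2: Layers.** Distribute the nodes among layers $1,\dots,w$, at most $w$ per layer, where $w=\Theta(\sqrt M)$. We route each non-dangling edge through an intermediate layer, in the manner of Valiant and Brebner (1981).

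At most $4w$ such edges touch any layer. Greedily color them with $1,\dots,8w$ so that edges touching a common layer have different colors. Subdivide each edge of color $i$ by a new node in layer $w+i$. Every layer now has at most $w$ nodes, and at most two edges join any two layers.

Give each edge the sign $+1$ if it points toward its original endpoint, and $-1$ otherwise. Balanced orientations correspond bijectively to signings whose weighted sum is zero at every node, old or new. Call these signings *valid*.

**Step 3: The instance.** We use $C=19w+3$ classes:

- There are $w$ *node classes*, each with $\rho_c=16$. The $i$th node of every layer belongs to the $i$th node class.
- For each $k\in\{1,\dots,9w\}$, there are two *link classes* with $\rho_c=16^k$.
- There are three special classes $\bot,\top,\star$. Class $\bot$ is never predicted and $\top$ is never gold, so both always have $F_1=0$.

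Assign each edge between layers $j$ and $j+k$ to a link class with $\rho_c=16^k$. Use different classes for two edges between the same pair of layers.

A *bundle* between classes $c$ and $c'$ is a set of single-token entries with a common gold label. The systems predict $(c,c')$ on half of them and $(c',c)$ on the other half. We create the following bundles.

- For a dangling edge of weight $\omega$ at a node in layer $j$, create a bundle of size $\omega16^j$ and gold label $\bot$, between the node's class and $\top$.
- For an edge between layers $j$ and $j+k$ with link class $e$, create two bundles. The first has size $16^j$ and gold label $e$, and lies between $e$ and the lower node's class. The second has size $16^{j+k}$ and gold label $\bot$, and lies between $e$ and the upper node's class.

For large $w$, the total bundle size $N_0$ is at most $B=16^{10w}$.

Draw $\tau_c,\sigma_c$ for the node and link classes as in Proposition 4, and assume that its conclusion holds. The bundles contribute even amounts, at most $B$ and $3B$ respectively, to these two sums. Reach $\tau_c$ by adding items of gold label $c$ on which both systems predict $c$. Then reach $\sigma_c$ by adding items of gold label $\bot$ on which both predict $c$. This is possible because $\sigma_c$ is even and $\sigma_c\ge17\tau_c\ge2\tau_c+3B$.

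Finally, add one item with gold label $\star$, on which A predicts $\star$ and B predicts $\top$. The instance has $L=1$ and $N=2^{\Theta(w)}$.

**Step 4: Its $p$-value.** By (1), after random swaps,
$$C\big(f(\mathbf a')-f(\mathbf b')\big)=\eta+h,\qquad h=4\sum_cT_c,$$
where the sum runs over node and link classes. The uniform sign $\eta$ comes from class $\star$ and is independent of $h$. The observed values are $\eta=1$ and $h=0$. Also $|h|\le8CB^2/H<1$ for every swap pattern. Thus
$$p=\mathbb P[\eta h\ge0]=\tfrac12+\tfrac12\mathbb P[h=0].$$
So $p$ determines $X=2^{N_0}(2p-1)$, the number of swap patterns of the bundle items with $h=0$. By Proposition 4, these are exactly the patterns for which every $\ell_c=0$.

**Step 5: Parity.** Each bundle touches exactly one node class. Define its *flow* as the number of its items on which A predicts that class, minus the number on which B does. Every $\ell_c$ is a homogeneous linear function of the flows.

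A bundle of size $n$ has flow $\varphi$ in $\binom n{(n+\varphi)/2}$ ways. Since $n$ is a power of two, this number is odd exactly when $\varphi=\pm n$. Call such a flow *extreme*.

The all-zero flow vector contributes a multiple of 4 to $X$, as there are at least two bundles. All other solutions come in opposite pairs with equal multiplicities. Hence $X/2$ is congruent modulo 2 to half the number of solutions in which every flow is extreme.

An extreme flow vector assigns a sign to each bundle. For a link class $e$ with $\rho_e=16^k$, let $s_j,s'_j$ be the signs of the two bundles of its edge from layer $j$, if it has one. Then
$$\ell_e=\sum_j16^{j+k}(s'_j-s_j).$$
For a node class $c$ we have $x_c=0$, so
$$\ell_c=-\sum_j16^j\delta_{c,j},$$
where $\delta_{c,j}$ is the weighted sum of the signs at its node in layer $j$, or zero if there is no such node.

Every coefficient of a power of 16 in these sums has absolute value at most 8. Such a sum vanishes only if all its coefficients do. The link equations therefore say that the two bundles of each edge have the same sign. The node equations say that the resulting signing is valid. There are exactly $2S$ extreme solutions, and so $X/2\equiv S\pmod2$.

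**Step 6: Running time.** The construction takes time $2^{O(w)}$ and fails with probability at most $1/(B-1)$. An algorithm with running time $2^{\gamma C^2}N^{\gamma C+O(1)}$ would determine $S$ in time
$$2^{O(\gamma w^2)+O(w)}=2^{O(\gamma M)+O(\sqrt M)}.$$
The constant multiplying $\gamma M$ is absolute, so a sufficiently small $\gamma$ contradicts Fact 2. ∎
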